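\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\CTE}{\mathrm{CTE}}

\title[The tail formula for quantile oriented indices]
{A short proof of the tail expectation formula for quantile oriented
sensitivity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Maume-Deschamps and Niang expressed quantile oriented sensitivity indices
through the Conditional Tail Expectation. We derive their formula from a
single pointwise inequality. The same inequality gives a version valid in
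the presence of atoms. We then examine the associated estimator.
\end{abstract}

\maketitle

\section{Introduction}

A sensitivity index quantifies how much an uncertain input $X_i$ tells us
about the output $Y$ of a model. The Sobol index is the proportion of the
quadratic prediction error that disappears once $X_i$ is known. Fort, Klein
and Rachdi \cite{FKR} replaced the square by other contrast functions. The
contrast attached to the $\alpha$-quantile leads to \emph{quantile oriented
sensitivity analysis}; estimators of the resulting index $S_{X_i}^\alpha$
can be found in \cite{BFIL,MN,EM2}.

The main result of Maume-Deschamps and Niang \cite[Proposition 3.1]{MN}, from
which their estimator is built, writes $S_{X_i}^\alpha$ in terms of the
Conditional Tail Expectation (CTE). Their proof has two stages. The minimizer
of the expected contrast is located by differentiation, and the contrast is
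then evaluated there. The second stage is reduced to one line in
\cite[(3.2)--(3.3)]{EM1}, where the first is taken as known. One may also
apply conditionally the classical minimization formula for the CTE
\cite{RU,AT,BKK}, but that formula already contains both stages. For a
complete treatment of the first stage by one-sided derivatives, see \cite{V}.

Here the two stages are replaced by one inequality. We bound the expected
contrast from below by a quantity which does not depend on the parameter,
which is attained by definition, and which is already the required tail
expectation. The proof uses no derivative, no passage to the limit and no
prior characterization of quantiles as minimizers. The inequality itself is
not new. It is the weak duality inequality for the linear program of quantile
regression \cite{KB,GJ}, and a related comparison of indicators is used to
prove that the CTE is subadditive (see \cite{EW} and
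\cite[Lemma 3.1]{EM1}).

Two statements of \cite{MN} need care; we refer throughout to the arXiv
version of February 2017. First, the proof of the formula uses the equality
\eqref{H} below, which is not listed among its hypotheses. The formula is
false without it. We prove the formula under exactly this condition, and we
also give a version that needs no such condition. Second, the central limit
theorem \cite[Proposition 4.2]{MN} neglects the error in the estimated
quantiles and is false as printed. We prove it with a corrected centering.

Section \ref{sec:def} fixes the notation. Section \ref{sec:cte} contains the
whole proof of the formula. Section \ref{sec:est}, which is not needed for
that proof, deals with the estimator and gives the two counterexamples.

\section{Definitions}\label{sec:def}

Let $Y=f(X_1,\dots,X_k)$ be a real output with $\E|Y|<\infty$, and fix
$\alpha\in\,]0,1[$ and $i\in\{1,\dots,k\}$. The inputs need not be
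independent. The quantile contrast is
\begin{equation}\label{psi}
\psi_\alpha(y,\theta)=(y-\theta)(\alpha-\one_{y\le\theta})
=\max\{\alpha(y-\theta),\,(\alpha-1)(y-\theta)\},
\end{equation}
and the index of $X_i$ is
\begin{equation}\label{index}
S_{X_i}^\alpha
=1-\frac{\E\big(\min_{\theta\in\R}\E[\psi_\alpha(Y,\theta)\mid X_i]\big)}
{\min_{\theta\in\R}\E[\psi_\alpha(Y,\theta)]}.
\end{equation}
The proofs below show that both minima are attained. Since
$\psi_\alpha(y,\theta)>0$ for $y\ne\theta$, the denominator is then positive
unless $Y$ is almost surely constant.

Expectations given $X_i$ are integrals against a regular conditional law of
$Y$, so they are defined for all $\theta$ simultaneously. With
$F^{-1}(u)=\inf\{y:F(y)\ge u\}$, put
\[
\theta^*=F_Y^{-1}(\alpha),\qquad
\theta_i(x)=F_{Y|X_i=x}^{-1}(\alpha).
\]
For a continuous variable $Y$ we have $\PP(Y\le\theta^*)=\alpha$, and the CTE
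is defined by
\begin{equation}\label{cte}
\CTE_\alpha(Y)=\E(Y\mid Y>\theta^*)
=\frac1{1-\alpha}\int_\alpha^1F_Y^{-1}(u)\,du .
\end{equation}
For a law with atoms we take the integral as the definition. The CTE of the
conditional law is denoted by $\CTE_\alpha(Y\mid X_i)$.

\section{From the contrast index to the Conditional Tail Expectation}
\label{sec:cte}

Consider the condition
\begin{equation}\label{H}\tag{H}
\PP\big(Y\le\theta_i(X_i)\mid X_i\big)=\alpha\quad\text{a.s.}
\end{equation}
It holds, for instance, when the conditional laws are continuous. Its
left-hand side is never smaller than $\alpha$, so \eqref{H} is equivalent to
$\PP(Y>\theta_i(X_i))=1-\alpha$. This is the equality used in the proof in
\cite{MN}.

\begin{proposition}[Maume-Deschamps and Niang]\label{main}
Let $Y$ be continuous and integrable, and let \eqref{H} hold. Then
\begin{equation}\label{formula}
S_{X_i}^\alpha
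=1-\frac{\E\big(Y\mid Y>F_{Y|X_i}^{-1}(\alpha)\big)-\E(Y)}
{\CTE_\alpha(Y)-\E(Y)}.
\end{equation}
\end{proposition}

\begin{proof}
The variable $W=\alpha-\one_{Y\le\theta_i(X_i)}$ takes the values $\alpha$
and $\alpha-1$, and $\E(W\mid X_i)=0$ by \eqref{H}. Hence \eqref{psi} gives,
for every $\theta$,
\begin{equation}\label{key}
\E[\psi_\alpha(Y,\theta)\mid X_i]\ \ge\ \E[(Y-\theta)W\mid X_i]
=\E[YW\mid X_i],
\end{equation}
with equality at $\theta=\theta_i(X_i)$ by the definition of $\psi_\alpha$.
As $W=\one_{Y>\theta_i(X_i)}-(1-\alpha)$, the numerator in \eqref{index} is
therefore
\[
\E(YW)=(1-\alpha)\big(\E(Y\mid Y>\theta_i(X_i))-\E(Y)\big).
\]
With a constant in place of $X_i$, the same identity says that the
denominator is $(1-\alpha)(\CTE_\alpha(Y)-\E(Y))$.
\end{proof}

Written on the quantile scale, inequality \eqref{key} requires neither
\eqref{H} nor continuity. This gives the conditional form of the formula of
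\cite{RU,AT}.

\begin{proposition}\label{general}
For every integrable $Y$ which is not almost surely constant,
\[
S_{X_i}^\alpha
=1-\frac{\E\big(\CTE_\alpha(Y\mid X_i)\big)-\E(Y)}{\CTE_\alpha(Y)-\E(Y)}.
\]
\end{proposition}

\begin{proof}
The function $Q=F_{Y|X_i}^{-1}$ maps the uniform law on $]0,1[$ to the
conditional law of $Y$. By \eqref{psi},
\begin{align*}
\E[\psi_\alpha(Y,\theta)\mid X_i]
&\ge\int_0^1(Q(u)-\theta)(\alpha-\one_{u\le\alpha})\,du\\
&=(1-\alpha)\big(\CTE_\alpha(Y\mid X_i)-\E(Y\mid X_i)\big),
\end{align*}
with equality at $\theta=Q(\alpha)$ because $Q$ is nondecreasing. Taking
expectations gives the numerator in \eqref{index}, and replacing $X_i$ by a
constant gives the denominator.
\end{proof}

\section{Estimating the index}\label{sec:est}

In \cite{MN}, the limit theorems are argued as though the estimated quantiles
were the true ones, and no condition is placed on the kernel or the bandwidth.
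To treat the estimator as it is defined, we assume in Subsection
\ref{sub:proc} that the conditional laws of $Y$ given $X_i$ are continuous.
We use the Gaussian kernel $K$ and bandwidths such that $h_n\to0$ and
$nh_n/\log n\to\infty$. This covers the choice $h_n=n^{-1/5}$ made in the
simulations of \cite{MN}.

\subsection{The estimator and its limits}\label{sub:proc}

Let $(X_i^j,Y_j)_{j\ge1}$ and $(X_i^{*j},Y_j^*)_{j\ge1}$ be two independent
sequences of i.i.d.\ copies of $(X_i,Y)$. We write $\E^*$ for the expectation
given the starred sequence. Let $\hat\theta^*$ be the empirical
$\alpha$-quantile of $Y_1^*,\dots,Y_n^*$, and let $\hat\theta_i(x)$ be the
$\alpha$-quantile of
\[
F_n(y|x)=\frac{\sum_{j\le n}K\big((x-X_i^{*j})/h_n\big)\one_{Y_j^*\le y}}
{\sum_{j\le n}K\big((x-X_i^{*j})/h_n\big)}.
\]
Set
\[
R_j=Y_j\Big(\frac{\one_{Y_j>\theta_i(X_i^j)}}{1-\alpha}-1\Big),\qquad
Z_j=Y_j\Big(\frac{\one_{Y_j>\theta^*}}{1-\alpha}-1\Big),
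\]
so that \eqref{formula} reads $S_{X_i}^\alpha=1-\E(R_1)/\E(Z_1)$. Define
$\hat R_j,\hat Z_j$ in the same way from $\hat\theta_i,\hat\theta^*$; they
depend on $n$. The estimator of \cite{MN} and its conditional target are
\[
S_n=1-\frac{\sum_{j\le n}\hat R_j}{\sum_{j\le n}\hat Z_j},\qquad
\tilde S_n=1-\frac{\E^*(\hat R_1)}{\E^*(\hat Z_1)},
\]
where a ratio with zero denominator is set to $0$. Let $D_{n,j}=1$ if
estimating the quantiles changes at least one of the two indicators in
$R_j,Z_j$, and $D_{n,j}=0$ otherwise. Then
\begin{equation}\label{diff}
\max\big(|\hat R_j-R_j|,\,|\hat Z_j-Z_j|\big)
\le\frac{|Y_j|D_{n,j}}{1-\alpha}.
\end{equation}
The kernel and the bandwidth intervene only through the next lemma.

\begin{lemma}\label{lem}
Almost surely, $p_n:=\E^*(D_{n,1})\to0$.
\end{lemma}

\begin{proof}
We use the following theorem of \cite{GKP}. For our $K$ and $h_n$, any law of
$X_i$ and any bounded response $T$, the kernel regression estimate of
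$\E(T\mid X_i=x)$ converges to it almost surely, for $\PP_{X_i}$-almost every
$x$. Apply it to $T=\one_{Y\le y}$ with $y$ rational. By Fubini's theorem,
almost surely and for $\PP_{X_i}$-almost every $x$, we have
$F_n(y|x)\to F(y|x):=F_{Y|X_i=x}(y)$ for all rational $y$. This extends to all
real $y$ by monotonicity and the continuity of $F(\cdot|x)$.

If $F(y|x)<\alpha$, then $y<\theta_i(x)$, and $y<\hat\theta_i(x)$ for large
$n$. If $F(y|x)>\alpha$, then $F(y'|x)>\alpha$ for some $y'<y$, so
$y>\theta_i(x)$, and $y>\hat\theta_i(x)$ for large $n$. The remaining case has
probability zero, since $F(Y|X_i)$ is uniform. The same argument applies to
$\hat\theta^*$, with the strong law of large numbers in place of \cite{GKP}.
Dominated convergence gives $p_n\to0$.
\end{proof}

\begin{proposition}[Consistency]\label{cons}
If $\E|Y|<\infty$, then $S_n\to S_{X_i}^\alpha$ almost surely.
\end{proposition}

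\begin{proof}
Given the starred sequence, $D_{n,1},\dots,D_{n,n}$ are independent Bernoulli
variables with mean $p_n\to0$. Hoeffding's inequality and the Borel--Cantelli
lemma give $\frac1n\sum_{j\le n}D_{n,j}\to0$ almost surely. For every integer
$M\ge1$,
\[
\frac1n\sum_{j\le n}|Y_j|D_{n,j}
\le\frac Mn\sum_{j\le n}D_{n,j}+\frac1n\sum_{j\le n}|Y_j|\one_{|Y_j|>M}.
\]
Letting $n$ and then $M$ tend to infinity shows that the left-hand side tends
to $0$ almost surely. By \eqref{diff} and the strong law, the averages of the
$\hat R_j$ and of the $\hat Z_j$ tend to $\E(R_1)$ and $\E(Z_1)>0$.
\end{proof}

\begin{proposition}[Asymptotic normality]\label{clt}
Let $\E(Y^2)<\infty$, and let
\[
\sigma_S^2=\frac{\var\big(R_1-(1-S_{X_i}^\alpha)Z_1\big)}
{\big(\CTE_\alpha(Y)-\E(Y)\big)^2}
\]
be the variance given in \cite{MN}. Conditionally on almost every starred
sequence, $\sqrt n(S_n-\tilde S_n)$ converges in law to
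$\mathcal N(0,\sigma_S^2)$. Moreover, $\sqrt n(S_n-S_{X_i}^\alpha)$ converges
in law to $\mathcal N(0,\sigma_S^2)$ if and only if
$B_n:=\sqrt n(\tilde S_n-S_{X_i}^\alpha)\to0$ in probability.
\end{proposition}

\begin{proof}
Fix a starred sequence with $p_n\to0$. By \eqref{diff} and the integrability
of $Y^2$, we have $(\hat R_1,\hat Z_1)\to(R_1,Z_1)$ in $L^2$, and so
$\tilde S_n\to S_{X_i}^\alpha$. For large $n$, the variables
\[
\hat V_j=\hat R_j-(1-\tilde S_n)\hat Z_j,\qquad
V_j=R_j-(1-S_{X_i}^\alpha)Z_j
\]
are centered, and $n^{-1/2}\sum_{j\le n}(\hat V_j-V_j)$ has variance
$\E^*[(\hat V_1-V_1)^2]\to0$. Since
\[
\sqrt n(S_n-\tilde S_n)
=-\frac{n^{-1/2}\sum_{j\le n}\hat V_j}{n^{-1}\sum_{j\le n}\hat Z_j},
\]
the first claim follows from the central limit theorem for the $V_j$ and
Slutsky's lemma. As $B_n$ depends only on the starred sequence, dominated
convergence now gives, for every real $t$,
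\begin{equation}\label{cf}
\E\big(e^{\mathrm it\sqrt n(S_n-S_{X_i}^\alpha)}\big)
=e^{-\sigma_S^2t^2/2}\,\E\big(e^{\mathrm itB_n}\big)+o(1).
\end{equation}
The second claim follows by L\'evy's continuity theorem.
\end{proof}

\begin{remark}
If the true quantiles are used, then $B_n=0$ and we recover the conclusion of
\cite[Proposition 4.2]{MN}.
\end{remark}

\subsection{Two illustrations}

Both examples concern the model $Y=X_1+X_2$, where $X_1=\pm\frac12$ with equal
probabilities and $X_2$ is independent of $X_1$ and uniform on
$[-\frac12,\frac12]$. The output is uniform on $[-1,1]$, so $\E(Y)=0$ and
$\CTE_\alpha(Y)=\alpha$. All the hypotheses stated in \cite{MN} are satisfied.

\begin{example}[Condition \eqref{H} cannot be dropped]
Take $i=2$ and $\alpha=\frac14$. Then $\theta_2(x)=x-\frac12$, and the event
$\{Y>\theta_2(X_2)\}$ is $\{X_1=\frac12\}$, on which $Y$ has mean $\frac12$.
The right-hand side of \eqref{formula} equals $-1$. On the other hand
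$\CTE_\alpha(Y\mid X_2)=X_2+\frac16$, and Proposition \ref{general} gives the
true value $S_{X_2}^\alpha=\frac13$.
\end{example}

\begin{example}[The term $B_n$ cannot be dropped]
Take $i=1$, $\alpha=\frac12$ and $h_n=n^{-1/5}$. The pair $(R_1,Z_1)$ has the
law of $(Y\operatorname{sign}(X_2),|Y|)$, with means $\frac14$ and $\frac12$.
Thus $S_{X_1}^\alpha=\frac12$, and
\[
\var(R_1-\tfrac12Z_1)=\tfrac54\E(Y^2)-2\E|X_1X_2|=\tfrac16,
\qquad \sigma_S^2=\tfrac23 .
\]
Split the starred sample according to the sign of $X_1^{*j}$, into groups of
sizes $N_\pm\sim n/2$, and put $t_\pm=\hat\theta_1(\pm\frac12)$. In
$F_n(\cdot\,|\pm\frac12)$, each point of the other group has relative weight
$\varepsilon_n=\exp(-n^{2/5}/2)$. This function is therefore uniformly within
$n\varepsilon_n/N_\pm=o(1/N_\pm)$ of the empirical distribution function of
its own group. So, for large $n$, $t_\pm$ is an order statistic of that group,
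of rank $N_\pm/2+O(1)$. By the central limit theorem for uniform order
statistics, applied given the group sizes, the two variables
$\sqrt n(t_\pm\mp\frac12)$ converge jointly to independent
$\mathcal N(0,\frac12)$ variables.

Direct integration gives
\[
\E^*(\hat R_1)=\tfrac12(1-t_-^2-t_+^2),\qquad
\E^*(\hat Z_1)=\tfrac12\big(1-(\hat\theta^*)^2\big).
\]
As $\hat\theta^*=O_\PP(n^{-1/2})$, we get
$\tilde S_n=t_-^2+t_+^2+O_\PP(1/n)$, and $B_n$ converges in law to
$\mathcal N(0,1)$. By \eqref{cf}, the limit law of
$\sqrt n(S_n-S_{X_1}^\alpha)$ is $\mathcal N(0,\frac53)$, whereas
$\sigma_S^2=\frac23$.
\end{example}

\section{Conclusion}

The CTE formula rests on one observation: if the slope of the contrast is
frozen at the conditional quantile, one obtains a lower bound whose
conditional mean does not depend on $\theta$. This locates the minimum and
computes it in the same line, and it works equally well for laws with atoms.
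Under the assumptions of Section \ref{sec:est}, the resulting estimator is
strongly consistent, but confidence intervals for the index must also account
for the error in the estimated quantiles.

\begin{thebibliography}{99}

\bibitem{AT} C.~Acerbi and D.~Tasche.
On the coherence of expected shortfall.
\emph{Journal of Banking \& Finance}, 26(7):1487--1503, 2002.

\bibitem{BKK} G.~Bassett, R.~Koenker and G.~Kordas.
Pessimistic portfolio allocation and Choquet expected utility.
\emph{Journal of Financial Econometrics}, 2(4):477--492, 2004.

\bibitem{BFIL} T.~Browne, J.-C.~Fort, B.~Iooss and L.~Le~Gratiet.
Estimate of quantile-oriented sensitivity indices.
Preprint hal-01450891, 2017.

\bibitem{EM1} K.~Elie-Dit-Cosaque and V.~Maume-Deschamps.
On quantile oriented sensitivity analysis.
arXiv:2102.05895, 2021.

\bibitem{EM2} K.~Elie-Dit-Cosaque and V.~Maume-Deschamps.
Random forest based quantile oriented sensitivity analysis indices estimation.
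arXiv:2102.12735, 2021.

\bibitem{EW} P.~Embrechts and R.~Wang.
Seven proofs for the subadditivity of expected shortfall.
\emph{Dependence Modeling}, 3(1):126--140, 2015.

\bibitem{FKR} J.-C.~Fort, T.~Klein and N.~Rachdi.
New sensitivity analysis subordinated to a contrast.
\emph{Communications in Statistics -- Theory and Methods},
45(15):4349--4364, 2016.

\bibitem{GKP} W.~Greblicki, A.~Krzy\.zak and M.~Pawlak.
Distribution-free pointwise consistency of kernel regression estimate.
\emph{The Annals of Statistics}, 12(4):1570--1575, 1984.

\bibitem{GJ} C.~Gutenbrunner and J.~Jure\v{c}kov\'a.
Regression rank scores and regression quantiles.
\emph{The Annals of Statistics}, 20(1):305--330, 1992.

\bibitem{KB} R.~Koenker and G.~Bassett.
Regression quantiles.
\emph{Econometrica}, 46(1):33--50, 1978.

\bibitem{MN} V.~Maume-Deschamps and I.~Niang.
Estimation of quantile oriented sensitivity indices.
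arXiv:1702.00925, February 2017.

\bibitem{RU} R.~T.~Rockafellar and S.~Uryasev.
Conditional value-at-risk for general loss distributions.
\emph{Journal of Banking \& Finance}, 26(7):1443--1471, 2002.

\bibitem{V} M.~Valadier.
Quantiles as minimizers.
arXiv:1411.2732, 2014.

\end{thebibliography}

\end{document}
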